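# A Distributed Fair Learning Framework with Optimal Disclosure of Demographic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed fair learning, a data center holds the features and a third party holds the demographic data. Together they build a space of fair hypotheses, in which the center then learns on its own. We determine how much demographic information this requires.

Suppose there are $p$ features, the minority has share at least $\gamma$, and the third party discloses $b$ bits. For a $k$-dimensional space of linear classifiers, the optimal worst-case statistical disparity of its least fair member is

$$
\Theta\Big(\min\big\{1,\sqrt{k/m}\big\}\Big),\qquad m=\min\Big\{p,\ \gamma p+\frac{b}{\log(2+b/(\gamma p))}\Big\}.
$$

A new protocol attains this rate on every data set. The lower bound covers all interactive protocols whenever $k\ge\sqrt m+C\log(1/\gamma)$. We also find the optimal rate under concentrated differential privacy, up to logarithmic factors. Finally, we exhibit data on which every $\varepsilon$-fair space chosen without labels has expected accuracy at most $1/2+O(\varepsilon+p^{-1/4})$, although a perfect and almost exactly fair classifier exists.

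## I. Introduction

Prediction models can treat demographic groups very differently [2]. The usual remedies require each person's group, which many organizations may not collect. One proposal is to leave this information with a trusted third party [3].

Hu, Liu, Wang and Lan [1] turned the proposal into a learning framework. A data center generates random hypotheses, and the third party reports which ones have small covariance with the demographic attribute. The center then learns in their span. The attraction is that fairness belongs to the *whole hypothesis space*, so any learner can be run afterwards without further disclosure.

Two issues remain. First, small covariance of a score does not make the thresholded decision fair, and the parity bound of [1] assumes quadrant dependence. Second, the third party's answers carry demographic information, and the amount that is unavoidable is unknown. Hu et al. ask whether direct access to demographic data is necessary, and hypothesize that limited access gives fairer models than no access.

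In this paper, we answer these questions for linear hypothesis spaces, with no assumption on the data. Call a space $\varepsilon$-fair if every classifier in it has statistical disparity at most $\varepsilon$. Table I follows from our main result, Theorem 9.

**Table I.** Disclosure needed for a $k$-dimensional space that is $\varepsilon$-fair in expectation. Here $Ck^{-1/2}\le\varepsilon\le c$ and $k\ge C\log(1/\gamma)$, and $c,C$ are absolute constants.

| Dimension | Bits from the third party |
|---|---|
| $k\le c\gamma\varepsilon^2p$ | none |
| $C\gamma\varepsilon^2p\le k\le c\varepsilon^2p$ | $\Theta\big(\frac{k}{\varepsilon^2}\log\frac{k}{\gamma\varepsilon^2p}\big)$ |
| $k\ge C\varepsilon^2p$ | no number suffices |

Demographic data therefore increase the attainable dimension by a factor of order $1/\gamma$. The whole gain costs $O(p\log(1/\gamma))$ bits, however many individuals there are. In this worst-case sense, the hypothesis of [1] holds for small minorities, while for balanced groups access gains at most a constant factor.

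We then treat differential privacy (Theorem 10) and the accuracy lost by securing fairness before seeing the labels (Theorem 11).

Section II reviews related work and Section III fixes notation. Section IV gives the protocols, Section V states their guarantees and the lower bounds, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

### A. Fairness of a Hypothesis Space

Olfat and Aswani [4] call a projection fair if every classifier in a given family is fair on the projected data. We use this requirement for linear classifiers. Concept erasure has a similar aim [5], [6], and for convex losses it is enough to remove one direction [6]. Haghighatkhah et al. [7] study projections that destroy linear separability. Lechner et al. [8] give impossibility results for representations that must serve many tasks.

Klartag [17] proved that every sufficiently high-dimensional measure has a nearly radial $k$-dimensional marginal when $p\ge(C/\varepsilon)^{Ck}$. See also [18], [19] on typical projections. Like Klartag, we project at random after moving to radial isotropic position [20], [21]. Since we only need to control halfspaces, we can take $k$ proportional to $p$.

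### B. Restricted Access to Demographic Data

Demographic data have been protected by encryption [9], by differential privacy [10]–[12] and by proxies [13]. These works do not determine the disclosure needed for a fair space. Hu and Lan [14] studied inference attacks on the framework of [1].

The closest lower bounds we know are those of Kaleem [15] and Aimoldin et al. [16]. They bound the number of labelled examples needed to erase a mean shift between Gaussian groups. In our setting the data are arbitrary, the center knows every feature vector, and the third party may send any function of its data.

### C. Sources of the Techniques

Deriving tail bounds from a generalized Hölder inequality follows [22]. The change of density in Lemma 4 is Maurey's factorization argument [23]. Algorithm 1 combines weight doubling [24] with Gaussian sign sketches [25]. Algorithm 2 applies private multiplicative weights [26]. The covariance perturbation in Lemma 7 was suggested by second-order methods for spin glasses [27].

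## III. Notations

Individual $i\in[n]$ has features $x_i\in\mathbb R^p$ and a demographic attribute $s_i\in\{0,1\}$. The minority $\{i:s_i=1\}$ has between $\gamma n$ and $n/2$ members, where $0<\gamma\le1/2$. Let $P$, $\mu$ and $\mu_0$ be the uniform distributions on all individuals, on the minority and on the majority. For weights $\nu$ and a vector $y$, write $\nu(y)=\sum_i\nu_iy_i$.

A hypothesis $f\in\mathbb R^p$ makes the decisions $\hat f_i=\operatorname{sgn}\langle f,x_i\rangle$, where the value $0$ stands for a fair coin toss. An intercept is represented by a constant feature. The statistical parity gaps of a hypothesis and of a subspace $V$ are

$$
\mathrm{SP}(f)=\tfrac12\,|\mu(\hat f)-\mu_0(\hat f)|,\qquad \mathrm{SP}(V)=\max_{f\in V}\mathrm{SP}(f).
$$

Since $P$ is a mixture of $\mu$ and $\mu_0$ with weight at least $1/2$ on $\mu_0$,

$$
\mathrm{SP}(f)\le|\mu(\hat f)-P(\hat f)|\le2\,\mathrm{SP}(f).\tag{1}
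$$

The data center (DC) holds the $x_i$ and the third party (TP) holds the $s_i$. Both may randomize. Only the $s_i$ are protected, so DC's messages are unrestricted. TP sends bits, and DC can tell from the history whether another bit is due. The *cost* of a protocol is the largest expected number of these bits over all inputs. At the end, DC outputs a $k$-dimensional space $V$. Define

$$
D(k,p,\gamma,b)=\inf_{\text{protocols of cost}\le b}\ \ \sup_{n,x,s}\ \mathbb E\,\mathrm{SP}(V).
$$

The letters $c,C$ denote positive absolute constants that may change from line to line. We take $\log$ and mutual information in base 2, and write $\log_+=\max\{\log,0\}$.

## IV. A Distributed Framework with Optimal Disclosure

Let $q$ be a probability vector on $[n]$. For a linear map $A$, put $u_i=Ax_i/|Ax_i|$, with $u_i=0$ if $Ax_i=0$. We call a surjective map $A:\mathbb R^p\to\mathbb R^d$ *balancing* for $q$ if $d\ge p/2$ and

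$$
\sum_iq_iu_iu_i^T\preceq\frac4pI.\tag{2}
$$

Such a map always exists (Lemma 2). In its coordinates, every member of a random low-dimensional space accepts about half of $q$ (Lemma 3). DC needs this property for the minority, whose members it does not know. It therefore maintains weights $q$, and TP helps it correct them.

### A. Learning with Few Disclosed Bits

> **Algorithm 1.**
>
> **Input:** dimension $k\le p/2$, level $m\in[1,p]$, and a large absolute constant $\tau_0$.
>
> **Output:** a hypothesis space $V$ at DC.
>
> 1. DC sets $q=P$.
> 2. DC takes a balancing map $A$ for $(q+P)/2$ and sends the vectors $u_i$ to TP.
> 3. TP looks for a unit vector $v$ and a number $\tau=2^j\tau_0$, with $j\in\{0,1,\dots\}$, such that
> $$\mu\{i:|\langle u_i,v\rangle|>\tau/\sqrt m\}\ge\tau^{-3/2}.\tag{3}$$
> If there is no such pair, TP sends 0 and DC goes to step 6. Otherwise TP sends 1, followed by $j$ in unary.
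> 4. DC sends $r=\lceil m\tau^{-3/2}\rceil$ independent standard Gaussian vectors $g_1,\dots,g_r\in\mathbb R^d$. TP returns the bits $\sigma_t=\operatorname{sgn}\langle g_t,v\rangle$.
> 5. DC forms $\bar g=\frac1r\sum_t\sigma_tg_t$ and $B=\{i:|\langle\bar g,u_i\rangle|>\tau/(4\sqrt m)\}$. It doubles $q$ on $B$, renormalizes, and returns to step 2.
> 6. DC draws a standard Gaussian $k\times d$ matrix $G$ and outputs $V=\{A^TG^Tw:w\in\mathbb R^k\}$.

As in [1], DC proposes random hypotheses and receives one bit for each. Here the bits describe a direction along which the minority is concentrated. The number $r$ is matched to the share of the minority involved, so that every bit makes the same order of progress.

The *blind* version of Algorithm 1 omits steps 3–5 and has cost zero.

### B. Learning with Differential Privacy

Here the minority has exactly $\gamma n$ members and $1/\gamma$ is an integer. Two demographic vectors are neighbors if they differ by swapping two entries. A protocol is *$\lambda$-private* if DC's views under any two neighbors have Rényi divergence of order $\alpha$ at most $\alpha\lambda^2/2$ nats, for all $\alpha>1$. This is zero-concentrated differential privacy, and it is implied by pure $\lambda$-differential privacy [28].

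> **Algorithm 2.**
>
> **Input:** dimension $k\le p/2$, privacy level $\lambda$, and number of rounds $T$.
>
> **Output:** a hypothesis space at DC.
>
> 1. DC sets $q^1=P$ and $\theta=\sqrt{2\ln(1/\gamma)/T}$. Steps 2–4 are run for $t=1,\dots,T$.
> 2. DC sends a $k$-dimensional space $V_t$ in which every $f$ satisfies $|q^t(\hat f)|+|P(\hat f)|\le C\sqrt{k/p}$. It exists by Lemmas 2 and 3.
> 3. TP returns $y^t\in\{\hat f:f\in V_t\}$, choosing $y$ with probability proportional to $\exp\big(\lambda\gamma n\,\mu(y)/(4\sqrt T)\big)$.
> 4. DC sets $q^{t+1}_i\propto q^t_i\exp(\theta y^t_i)$.
> 5. DC outputs $V_t$ for a uniformly random $t$.

## V. Theoretical Analysis

### A. Preliminaries

We use the geometric Brascamp–Lieb inequality [20], [29] in the following Gaussian form.

**Lemma 1.** *Let $u_i\in\mathbb R^d$ be unit vectors and let $c_i>0$ satisfy $\sum_ic_iu_iu_i^T\preceq I$. Let $G$ be a standard Gaussian $k\times d$ matrix. For measurable $F_i:\mathbb R^k\to[0,\infty)$,*

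$$
\mathbb E\prod_iF_i(Gu_i)^{c_i}\le\prod_i\big(\mathbb EF_i(Gu_i)\big)^{c_i}.
$$

When $\sum_ic_iu_iu_i^T=I$, this is the cited inequality for the maps $G\mapsto Gu_i$, with each $F_i$ multiplied by the Gaussian density. The general case follows by adding vectors that carry the function $1$.

The next lemma is a one-sided form of radial isotropic position [20], [21] that allows degenerate data.

**Lemma 2.** *Every data set and every probability vector $q$ admit a balancing map.*

### B. Upper Bounds on Disparity

Our first estimate says that, for halfspaces, a well-spread set projects as evenly as $m$ independent Gaussian points.

**Lemma 3.** *Let each $u_i\in\mathbb R^d$ be a unit vector or zero. Let the weights $\nu_i\ge0$ have sum at most $a$, and suppose $\sum_i\nu_iu_iu_i^T\preceq I/m$. Then*

$$
\mathbb E\sup_{w\in\mathbb R^k}\Big|\sum_i\nu_i\operatorname{sgn}\langle w,Gu_i\rangle\Big|\le C\sqrt{ak/m}.
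$$

The stopping rule of Algorithm 1 is weaker than a second-moment bound, which saves bits. It still gives the same conclusion.

**Lemma 4.** *If no pair $(v,\tau)$ satisfies (3), then*

$$
\mathbb E\sup_{w\in\mathbb R^k}\Big|\sum_i\mu_i\operatorname{sgn}\langle w,Gu_i\rangle\Big|\le C\sqrt{k/m}.
$$

**Lemma 5.** *Algorithm 1 stops almost surely, and its cost is at most $1+64\,m\log_+(m/(\gamma p))$.*

These lemmas give the fairness guarantee.

**Theorem 6.** *On every data set, Algorithm 1 outputs a $k$-dimensional space with $\mathbb E\,\mathrm{SP}(V)\le C\sqrt{k/m}$. Its blind version has $\mathbb E\,\mathrm{SP}(V)\le C\sqrt{k/(\gamma p)}$.*

### C. Lower Bounds on Disparity

It is easy to show that a fixed space is unfair on random data. However, DC chooses its space after seeing the data, with about $pk$ free parameters. We need a witness of unfairness that survives moving every projected point by a constant fraction of its length.

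**Lemma 7.** *There are absolute constants $\kappa,\delta\in(0,1)$, $0<\eta\le\kappa/32$ and $k_0$ with the following property. Let $k\ge k_0$ be even, let $k\le M\le k^{5/2}$, and put $\beta=\delta\sqrt{k/M}$. Let $z_1,\dots,z_M\in\mathbb R^k$ be independent standard Gaussian vectors. With probability at least $1/2$, there is a distribution of vectors $w\in\mathbb R^k$ whose mean decision $h(z)=\mathbb E_w\operatorname{sgn}\langle w,z\rangle$ satisfies*

$$
|h(z)|\le2\beta\ \text{ for all }z,\qquad h(z)\ge\kappa\beta\ \text{ if }\min_i|z-z_i|\le\eta\sqrt k.\tag{4}
$$

From this we obtain two hard data sets. The first is hard even when the groups are known. The second forces the output to carry information about them.

**Lemma 8.** *There is an absolute integer $K$ such that the following hold.*

*(a) Split $2Kp$ independent standard Gaussian points in $\mathbb R^p$ into two fixed groups of equal size. With probability tending to one as $p\to\infty$, every subspace $V$ with $\dim V\ge p^{0.45}$ has $\mathrm{SP}(V)\ge c\sqrt{\dim V/p}$.*

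*(b) Let $L\ge2$ and $n_1$ be integers with $N=n_1L\ge Kp$ and $K\log L\le k\le n_1\le\min\{p,k^{9/4}\}$. There are $N$ points in $\mathbb R^p$, divided into $n_1$ cells of size $L$, with the following property. Let the minority $S$ contain one point from each cell, chosen uniformly and independently. Every random $k$-dimensional space $V$ with*

$$
I(S;V)\le c\,n_1\log(N/p)
$$

*has $\mathbb E\,\mathrm{SP}(V)\ge c\sqrt{k/n_1}$.*

We can now state the main result.

**Theorem 9.** *Let $1\le k\le p$, $0<\gamma\le1/2$ and $b\ge0$. Put*

$$
m(b)=\min\Big\{p,\ \gamma p+\frac{b}{\log(2+b/(\gamma p))}\Big\}.
$$

*Then*

$$
D(k,p,\gamma,b)\le C\min\{1,\sqrt{k/m(b)}\}.
$$

*If $k\ge\sqrt{m(b)}+C\log(1/\gamma)$, then also*

$$
D(k,p,\gamma,b)\ge c\min\{1,\sqrt{k/m(b)}\}.
$$

The lower bound uses only the information contained in the output space. It therefore also applies when that space is computed under encryption and then revealed to DC.

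Lemma 8(a) also separates covariance from parity. The hypotheses with zero covariance always form a space of dimension at least $p-1$. Yet for fixed $\varepsilon$ and large $p$, the largest $\varepsilon$-fair space can have dimension only $O(\varepsilon^2p)$.

### D. Fairness under Differential Privacy

The same hard data sets determine the price of privacy.

**Theorem 10.** *In the setting of Section IV-B, put $\Lambda=\log n\cdot\sqrt{\log(1/\gamma)}$. There is a $\lambda$-private protocol that on every input achieves*

$$
\mathbb E\,\mathrm{SP}(V)\le C\sqrt{\frac{k}{\min\{p,\ \gamma p+\lambda\gamma n/\Lambda\}}}.
$$

*Conversely, let $m=\min\{p,\gamma p+\lambda\gamma n\}$. If $\gamma n\ge Kp$ and $\sqrt m+C\log(1/\gamma)\le k\le p$, then every $\lambda$-private protocol has $\mathbb E\,\mathrm{SP}(V)\ge c\min\{1,\sqrt{k/m}\}$ on some input.*

Thus privacy costs only a constant factor once the minority has $p\Lambda/\lambda$ members. In the range of the lower bound, if $\lambda n\le p$, a private third party improves on the blind protocol by at most a constant factor.

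### E. Bounds on Model Error

The space in [1] is chosen without labels, as are those of fair PCA and of our protocols. The next theorem limits every such method. For labels $\hat w$ generated by a hypothesis $w$, let

$$
\mathrm{er}(f)=\frac12-\frac1{2n}\sum_i\hat f_i\hat w_i.
$$

**Theorem 11.** *For all large $p$, there is a data set with two equal groups on which the following hold for $w\sim\mathcal N(0,I_p)$.*

*(a) The hypothesis $w$ has zero error almost surely, and $\mathbb E\,\mathrm{SP}(w)\le C/\sqrt p$.*

*(b) Every fixed subspace $V$ satisfies*

$$
\mathbb E\min_{f\in V}\mathrm{er}(f)\ge\tfrac12-C\,\mathrm{SP}(V)-Cp^{-1/4}.
$$

*(c) A uniformly random $k$-dimensional space has $\mathbb E\,\mathrm{SP}(V)\le C\sqrt{k/p}$ and $\mathbb E\min_{f\in V}\mathrm{er}(f)\le\frac12-c\sqrt{k/p}$.*

On these data, the best advantage over guessing has the same order as the permitted disparity, down to $p^{-1/4}$. A guarantee of high accuracy for a label-independent fair space therefore needs assumptions on the data.

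## VI. Conclusion

We determined, up to absolute constants, the trade-off between the dimension of a linear hypothesis space, its statistical disparity and the demographic information disclosed. We also obtained the rate under differential privacy up to logarithmic factors, and a limit on the accuracy of label-independent fair spaces.

The results are worst-case statements about two groups on a given data set, and they do not address running time. The optimal rate for $k<\sqrt{m(b)}+C\log(1/\gamma)$ remains open, as does the need for the factor $\Lambda$.

## Appendix

We use standard results from [31]: volume bounds for nets, Gaussian concentration and isoperimetry, the inequalities of Bernstein, Chevet and Dudley, and covering bounds for VC classes. In particular, a standard Gaussian $N\times p$ matrix has operator norm at most $\sqrt N+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$.

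### A. Proof of Lemma 2

Choose a subspace $F$ that maximizes $\frac p2q\{i:x_i\in F\}-\dim F$. The maximum is nonnegative, so $\dim F\le p/2$. Let $\Pi$ be the projection onto $F^\perp\cong\mathbb R^d$, put $y_i=\Pi x_i$, and discard the indices with $y_i=0$.

For a set $J$ of remaining indices, comparing $F$ with $F+\operatorname{span}\{y_i:i\in J\}$ gives

$$
\tfrac p2q(J)\le\operatorname{rank}\{y_i:i\in J\}.
$$

By Edmonds' theorem [30], a nonnegative vector obeying these rank inequalities is a convex combination of indicator vectors of linearly independent sets. This applies to $(\frac p2q_i)_i$.

Extend an independent set $J$ to a basis by adding unit vectors. For $W\succ0$, Hadamard's inequality gives

$$
\ln\det W\le\sum_{i\in J}\ln(y_i^TWy_i)+d\ln(1+\operatorname{tr}W)+O(1),
$$

where the last term does not depend on $W$. Averaging over $J$ shows that

$$
\Psi(W)=\operatorname{tr}W-\ln\det W+\frac p4\sum_iq_i\ln(y_i^TWy_i)
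$$

is at least $\operatorname{tr}W-\frac12\ln\det W-\frac d2\ln(1+\operatorname{tr}W)-O(1)$. This tends to infinity if any eigenvalue of $W$ tends to zero or infinity. Hence $\Psi$ has a minimizer, at which

$$
I-W^{-1}+\frac p4\sum_iq_i\frac{y_iy_i^T}{y_i^TWy_i}=0.
$$

Take $A=W^{1/2}\Pi$. Multiplying on both sides by $W^{1/2}$ gives $\frac p4\sum_iq_iu_iu_i^T=I-W\preceq I$. ∎

### B. Proof of Lemma 3

Discard the zero vectors and rescale the weights. It then suffices to treat a probability vector $\nu$ on unit vectors, with $a=1$. We may assume $k\le m/2$, since otherwise the claim is trivial. Put $z_i=Gu_i$.

Let $\chi:\mathbb R^k\to[-2,2]$ have Gaussian mean zero and variance at most $\sigma^2$. Lemma 1 with $c_i=m\nu_i$ gives, for $|\theta|\le1/2$,

$$
\mathbb E\exp\Big(\theta m\sum_i\nu_i\chi(z_i)\Big)\le(\mathbb Ee^{\theta\chi})^m\le e^{m\theta^2\sigma^2}.
$$

For a family of at most $e^H$ such functions, with $H\ge1$, optimizing over $\theta$ yields

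$$
\mathbb E\max_\chi\Big|\sum_i\nu_i\chi(z_i)\Big|\le C\big(\sigma\sqrt{H/m}+H/m\big).\tag{5}
$$

Put $t=\sqrt{k/m}$ and $J=\lceil\log(m/k)\rceil$. For $0\le j\le J$, take a $2^{-j}$-net of the unit sphere of size at most $(3\cdot2^j)^k$. For a unit vector $w$, let $w_j$ be a nearest point of the $j$th net.

The differences $\operatorname{sgn}\langle w_j,\cdot\rangle-\operatorname{sgn}\langle w_{j-1},\cdot\rangle$ have mean zero and variance at most $C2^{-j}$. There are at most $e^{Ck(j+1)}$ of them. Applying (5) at each level, and to the functions $\operatorname{sgn}\langle w_0,\cdot\rangle$, gives

$$
\mathbb E\sup_w\Big|\sum_i\nu_i\operatorname{sgn}\langle w_J,z_i\rangle\Big|\le C\sum_{j=0}^J\Big(t\sqrt{(j+1)2^{-j}}+(j+1)t^2\Big)\le Ct.
$$

If $w$ and $w_J$ give different signs at $z_i$, then $|\langle w_J,z_i\rangle|\le t$ or $|\langle w-w_J,z_i\rangle|>t$. We bound the weight of each kind of index.

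The first condition defines a slab of Gaussian measure at most $t$. Applying (5) to the centered indicators of these slabs gives

$$
\mathbb E\sup_w\nu\{i:|\langle w_J,z_i\rangle|\le t\}\le C\big(t+(J+1)t^2\big)\le Ct.
$$

For the second, let $\Sigma=\sum_i\nu_iu_iu_i^T$. The Markov and Cauchy–Schwarz inequalities bound the weight by $t^{-1}2^{-J}\|G\Sigma^{1/2}\|\le t\|G\Sigma^{1/2}\|$. By Chevet's inequality,

$$
\mathbb E\|G\Sigma^{1/2}\|\le C\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{k\|\Sigma\|}\big)\le C.
$$

Adding the three bounds completes the proof. ∎

### C. Proof of Lemma 4

Summing the tail bounds over $\tau=2^j\tau_0$ gives, for every vector $v$,

$$
\sum_i\mu_i|\langle u_i,v\rangle|^{4/3}\le Cm^{-2/3}|v|^{4/3}.
$$

Let $W\succeq0$ have trace one, and put $a_i=u_i^TWu_i$. Averaging this inequality over $v\sim\mathcal N(0,W)$ gives $\mu(a^{2/3})\le Cm^{-2/3}$.

Let $\mathcal C$ be the compact convex set of vectors $\omega$ on the support of $\mu$ with $\omega_i\ge1$ and $\mu(\omega^2)\le4$. The vector $\omega=1+a^{1/3}/\mu(a^{2/3})^{1/2}$ belongs to $\mathcal C$ and satisfies

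$$
\mu(a/\omega)\le\mu(a^{2/3})^{3/2}\le C/m.
$$

If the denominator vanishes, take $\omega=1$ instead.

The quantity $\mu(a/\omega)$ is linear in $W$ and convex in $\omega$. By the minimax theorem, a single $\omega\in\mathcal C$ works for every $W$. That is,

$$
\sum_i\frac{\mu_i}{\omega_i}u_iu_i^T\preceq\frac CmI.
$$

For $j\ge0$, the restriction of $\mu$ to $\{2^j\le\omega_i<2^{j+1}\}$ has mass at most $4^{1-j}$ and second-moment matrix at most $C2^jI/m$. By Lemma 3 it contributes at most $C\sqrt{2^{-j}k/m}$. Summing over $j$ proves the lemma. ∎

### D. Proof of Lemma 5

Define

$$
\Phi=\sum_i\mu_i\log_+\frac{m\mu_i}{pq_i}\ge0.
$$

Initially $\Phi\le\log_+(m/(\gamma p))$, because $\mu\le P/\gamma$. Condition on the history up to a choice of $(v,\tau)$ in step 3. By (2), $\sum_iq_iu_iu_i^T\preceq8I/p$.

Decomposing each $g_t$ along $v$ gives

$$
\bar g=\alpha v+r^{-1/2}g^\perp.
$$

Here $\alpha$ is the average of the absolute values of $r$ standard Gaussians, and $g^\perp$ is an independent standard Gaussian vector in $v^\perp$. We have $\mathbb E\alpha=\sqrt{2/\pi}$ and $\mathbb E\alpha^2\le1$. The Paley–Zygmund inequality gives $\Pr(\alpha\ge1/4)\ge1/4$.

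*Gain from doubling.* Let $B^*$ be the set in (3). Each $i\in B^*$ belongs to $B$ with probability at least $1/8$: it is enough that $\alpha\ge1/4$ and that $\langle g^\perp,u_i\rangle\langle v,u_i\rangle\ge0$.

Markov's inequality gives $q(B^*)\le8m/(p\tau^2)$. Hence the indices of $B^*$ with $m\mu_i<2pq_i$ have $\mu$-mass at most $16/\tau^2$. For every other index of $B^*$, doubling $q_i$ lowers $\Phi$ by $\mu_i$. Doubling never raises a term, so the expected gain is at least $(\tau^{-3/2}-16\tau^{-2})/8$.

*Loss from renormalizing.* The loss is at most $\log(1+q(B))\le2q(B)$. If $i\in B$, then $\alpha|\langle v,u_i\rangle|$ or $r^{-1/2}|\langle g^\perp,u_i\rangle|$ exceeds $\tau/(8\sqrt m)$. Therefore

$$
\mathbb Eq(B)\le\frac{512\,m}{p\tau^2}+2e^{-\sqrt\tau/128}\le C\tau^{-2}.
$$

For a sufficiently large $\tau_0$, the round thus lowers $\Phi$ by at least $\tau^{-3/2}/16$ in expectation.

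*Bits.* The set $B^*$ is nonempty, so $m\ge\tau^2$ and $m\tau^{-3/2}\ge2^{j/2}\ge(j+3)/3$. The round uses $j+2+r\le4m\tau^{-3/2}$ bits.

It follows that $64m\Phi$ plus the number of bits in completed rounds is a nonnegative supermartingale. Adding the final bit gives the stated cost. Every round uses a bit, so the algorithm stops almost surely. ∎

### E. Proof of Theorem 6

The map $A$ is surjective and $k\le d$, so $\dim V=k$ almost surely. For $f=A^TG^Tw$ we have $\hat f_i=\operatorname{sgn}\langle w,Gu_i\rangle$. By (1),

$$
\mathrm{SP}(V)\le\max_{f\in V}|\mu(\hat f)|+\max_{f\in V}|P(\hat f)|.
$$

Lemma 4 bounds the expectation of the first term by $C\sqrt{k/m}$. Since $\sum_iP_iu_iu_i^T\preceq8I/p$, Lemma 3 bounds that of the second by $C\sqrt{k/p}$.

In the blind version, $\mu\le P/\gamma$ gives $\sum_i\mu_iu_iu_i^T\preceq8I/(\gamma p)$. Lemma 3 then applies to both terms. ∎

### F. Proof of Lemma 7

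We split $w$ into two halves. The first is Gaussian, and it slightly changes the covariance of the second. In this proof, $C$ does not depend on $\delta$ or $\eta$.

*Step 1: an auxiliary function.* Let $\xi$ be standard Gaussian and put $\psi(y)=ye^{-y^2/2}/\sqrt{2\pi}$. This function is odd, bounded by one, 1-Lipschitz, and not a polynomial. By the Hahn–Banach theorem in Gaussian $L^1$, there is a function $\phi$ with $|\phi|\le1$ and

$$
\mathbb E\phi(\xi)\xi^j=0\quad(0\le j<16),\qquad 2\kappa:=\mathbb E\phi(\xi)\psi(\xi)>0.
$$

Taking its odd part, we may assume that $\phi$ is odd. If standard Gaussians $\xi,\xi'$ are jointly Gaussian with correlation $t$, the Hermite expansion gives

$$
|\mathbb E\phi(\xi)F(\xi')|\le t^{16}\quad\text{whenever }|F|\le1.\tag{6}
$$

*Step 2: typical configurations.* Put $\ell=k/2$ and write $z=(z',z'')\in\mathbb R^\ell\times\mathbb R^\ell$. Let $u_i=z_i'/|z_i'|$ and $v_i=z_i''/|z_i''|$. For a standard Gaussian $w'\in\mathbb R^\ell$, define

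$$
\theta_i=\phi(\langle w',u_i\rangle),\qquad H(w')=\sum_i\theta_iv_iv_i^T.
$$

With probability tending to one as $k\to\infty$, uniformly in $M$, the configuration has the following properties.

1. All the ratios $|z_i'|/\sqrt\ell$ and $|z_i''|/\sqrt\ell$ are within $k^{-1/3}$ of one, and $|\langle u_i,u_j\rangle|\le k^{-1/3}$ for $i\ne j$.
2. Every unit vector $e$ satisfies $\sum_i\langle v_i,e\rangle^4\le C(1+Mk^{-2}\log M)$.
3. The event $\Omega=\{\|H(w')\|\le C\sqrt{M/k}\}$ has probability at least $1-e^{-k}$ over $w'$.

Property 1 follows from concentration and a union bound.

For property 2, let $r=\lceil k/\log M\rceil$. There are at most $M^r\le2^{2k}$ sets of $r$ indices. By a union bound, every matrix formed from $r$ of the $z_i''$ has norm at most $C\sqrt k$. The matrix formed from all of them has norm at most $3\sqrt M$. Hence the $r$ largest values of $\langle v_i,e\rangle^2$ sum to at most $C$, each remaining value is at most $C/r$, and the total is at most $CM/k$. This gives property 2.

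For property 3, fix $w'$ and a unit vector $e$. Over the random configuration, the variables $\theta_i\langle v_i,e\rangle^2$ are independent and symmetric, with subexponential norm at most $C/k$. For $t\ge1$, Bernstein's inequality gives

$$
\Pr\big(|e^TH(w')e|>t\sqrt{M/k}\big)\le2e^{-ctk}.
$$

Take $t$ to be a large constant and use a $1/4$-net of size $9^\ell$. Then $\Omega$ fails with joint probability at most $e^{-2k}$. Markov's inequality gives property 3.

Fix a configuration with these properties. The Gram matrix of the tensors $u_i^{\otimes8}$ has norm at most $1+Mk^{-8/3}$. Therefore

$$
\sum_i\langle u_i,e\rangle^{16}\le1+k^{-1/6}\quad\text{for every unit }e.\tag{7}
$$

By (6) and property 1, the matrix $(\mathbb E\theta_i\theta_j)_{i,j}$ has norm at most 2.

*Step 3: the random hypothesis.* Choose $\delta$ so small that $\|\beta H(w')\|\le1/2$ on $\Omega$. Given $w'$, draw

$$
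w''\sim\mathcal N\big(0,\ I-\beta H(w')\mathbf 1_\Omega\big),
$$

and put $w=(w',w'')$.

If $z'=0$ or $z''=0$, then $h(z)=0$ by symmetry. Otherwise let $e'=z'/|z'|$, $e''=z''/|z''|$ and $\rho=|z'|/|z''|$. Put

$$
Y=\rho\langle w',e'\rangle,\qquad Q=\beta\sum_i\theta_i\langle v_i,e''\rangle^2.
$$

Integrating over $w''$ gives

$$
h(z)=\mathbb E\,F(Y,Q\mathbf 1_\Omega),\qquad F(y,t)=\operatorname{erf}\frac{y}{\sqrt{2(1-t)}}.
$$

We have $\partial_tF(y,t)=\psi(y/\sqrt{1-t})/(1-t)$. Thus $\partial_t^2F$ is bounded uniformly over $y\in\mathbb R$ and $|t|\le1/2$. Also, $\mathbb EF(Y,0)=0$ and $\mathbb E|Q|\mathbf 1_{\Omega^c}\le\mathbb EQ^2+\Pr(\Omega^c)$. Taylor's theorem gives

$$
|h(z)-\mathbb E\psi(Y)Q|\le C(\mathbb EQ^2+e^{-k}).
$$

Property 2 and the bounds $k\le M\le k^{5/2}$ imply

$$
\mathbb EQ^2\le2\beta^2\sum_i\langle v_i,e''\rangle^4\le C\delta\beta\Big(\sqrt{k/M}+\frac{\sqrt M\log M}{k^{3/2}}\Big)\le C\delta\beta.
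$$

For large $k$ we conclude that, uniformly in $z$,

$$
\Big|\frac{h(z)}\beta-\sum_i\langle v_i,e''\rangle^2\,\mathbb E\theta_i\psi(Y)\Big|\le C\delta.\tag{8}
$$

*Step 4: the two bounds.* By (6), the $i$th summand in (8) has absolute value at most $\langle u_i,e'\rangle^{16}$. For small $\delta$ and large $k$, (7) therefore gives $|h(z)|\le2\beta$.

Now suppose $|z-z_i|\le\eta\sqrt k$ and $k^{-1/6}\le\eta$. Each of $|e'-u_i|$, $|e''-v_i|$ and $|\rho-1|$ is at most $C\eta$. Since $\psi$ is Lipschitz, the $i$th summand is at least $2\kappa-C\eta$. By (7), the other summands have total absolute value at most

$$
1+k^{-1/6}-\langle u_i,e'\rangle^{16}\le C\eta.
$$

Thus $h(z)/\beta\ge2\kappa-C\eta-C\delta$. Choosing $\eta$ and $\delta$ small, and then $k_0$ large, proves (4). ∎

### G. Proof of Lemma 8

We first prove a claim used in both parts. Take $k,M,\beta$ as in Lemma 7. Let $X$ be a standard Gaussian $N\times p$ matrix with rows $x_i$, where $k\le p\le N$. The event $\mathcal E=\{\|X\|\le3\sqrt N\}$ has probability at least $1-e^{-N/2}$.

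A *pattern* consists of disjoint sets $J_1,\dots,J_R\subset[N]$ of size $M$, with a sign $\sigma_i$ on each of their elements. It *detects* a space $V$ if there are an index $r$ and a distribution of hypotheses $f\in V$ such that

$$
|\mathbb E_f\hat f_i|\le2\beta\ \text{ for all }i\in[N],\qquad\sum_{i\in J_r}\sigma_i\,\mathbb E_f\hat f_i\ge\kappa\beta M/2.\tag{9}
$$

**Claim.** *For a fixed pattern, the probability that $\mathcal E$ holds and some $k$-dimensional space is undetected is at most*

$$
\exp\Big(Cpk\log\frac{2N}{RM}-cRMk\Big).\tag{10}
$$

*Proof of the claim.* Put $t=\eta^{3/2}\sqrt{Mk}/2$ and $\zeta=t\sqrt{R/(18Nk)}$. The $p\times k$ matrices with orthonormal columns have a $\zeta$-net in operator norm of size at most $(3/\zeta)^{pk}$.

For such a matrix $U$, let $Z_r(U)=(\sigma_iU^Tx_i)_{i\in J_r}$. At a fixed net point $U_0$, these are $R$ independent standard Gaussian configurations. Call a configuration *good* if it has the properties in Step 2 of Appendix F. Good configurations satisfy (4) and have Gaussian measure at least $1/2$.

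By Gaussian isoperimetry, $Z_r(U_0)$ is at Frobenius distance at least $t$ from the good set with probability at most $e^{-t^2/2}$. This happens for at least $R/2$ indices with probability at most $2^Re^{-Rt^2/4}\le e^{-cRMk}$, after increasing $k_0$ if necessary. Outside an event of probability (10), it happens for fewer than $R/2$ indices at every net point.

Now let $V$ have orthonormal basis $U$, and take a net point $U_0$ within $\zeta$ of it. On $\mathcal E$,

$$
\sum_r\|Z_r(U)-Z_r(U_0)\|_F^2\le9N\zeta^2k=Rt^2/2.
$$

So at most $R/2$ configurations move by more than $t$. Consequently, some $Z_r(U)$ is within $2t$ of a good configuration. Since $(2t)^2=\eta^3Mk$, at most $\eta M$ of its points are displaced by more than $\eta\sqrt k$.

Take $w$ from (4) for this good configuration, and put $f=Uw$. Then $|\mathbb E_f\hat f_i|\le2\beta$ for all $i$, and the sum in (9) is at least $((1-\eta)\kappa-2\eta)\beta M\ge\kappa\beta M/2$. This proves the claim.

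*Part (a).* Take $R=1$ and $M=N=2Kp$, with signs given by the groups. For large $p$, every even $k\in[p^{0.45}-1,p]$ meets the conditions of Lemma 7. If $K$ is large, (10) is at most $e^{-pk}$, and we take a union bound over $k$.

Here $\mathrm{SP}(f)=|\sum_i\sigma_i\hat f_i|/M$, so (9) gives $\mathrm{SP}(V)\ge\kappa\beta/2$. If $\dim V$ is odd, pass to a subspace of codimension one.

*Part (b).* We may again assume that $k$ is even, by passing to a subspace. Put

$$
M=2\lceil(1-\eta)n_1\rceil,\qquad R=\lceil\sqrt{Np}/n_1\rceil.
$$

For large $K$, we have $k\le n_1\le M\le2n_1\le k^{5/2}$ and $\sqrt{Np}\le RM\le4\sqrt{Np}\le N$.

Call a set with one point from each cell a *transversal*. Consider sequences $S_1,\dots,S_{2R}$ of transversals in which each has at least $(1-\eta)n_1$ points that occur in no earlier one. Such a sequence defines a pattern: $J_r$ contains the first $M/2$ new points of $S_{2r-1}$ with sign $+1$, and the first $M/2$ new points of $S_{2r}$ with sign $-1$.

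There are at most $L^{2Rn_1}\le2^{2RMk/K}$ sequences. For large $K$, the sum of (10) over them is at most

$$
\exp\Big(Cpk\log(2\sqrt{N/p})-c\,pk\sqrt{N/p}\Big)<1/2.
$$

We can therefore fix $X$ so that each of these patterns detects every $k$-dimensional space.

Fix $V$, and call a transversal *fair* if taking it as the minority gives $\mathrm{SP}(V)<\kappa\beta/16$. We show that the fraction of fair transversals is at most

$$
\pi=(p/N)^{\eta n_1/4}.
$$

Suppose otherwise. The union of fewer than $2R$ transversals covers at most a fraction $2R/L\le4\sqrt{p/N}$ of each cell. For large $K$, a uniform transversal meets this union in more than $\eta n_1$ points with probability at most

$$
2^{n_1}\big(4\sqrt{p/N}\big)^{\eta n_1}\le\pi.
$$

We can thus choose, one at a time, a sequence of fair transversals of the kind above. Its pattern detects $V$. With $r$ and $f$ as in (9),

$$
\mathbb E_f\Big[\sum_{i\in S_{2r-1}}\hat f_i-\sum_{i\in S_{2r}}\hat f_i\Big]\ge\kappa\beta M/2-4\eta\beta n_1\ge\kappa\beta n_1/4.
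$$

By (1), however, each of the two sums is less than $\kappa\beta n_1/8$ away from $n_1P(\hat f)$ for every $f\in V$. This is a contradiction.

Finally, let $V$ be random and possibly dependent on $S$. Under the product of their marginal laws, $S$ is fair with probability at most $\pi$. The data-processing inequality for relative entropy gives

$$
\Pr(S\text{ is fair})\le\frac{I(S;V)+1}{\log(1/\pi)}.
$$

If $I(S;V)\le\frac{\eta}{16}n_1\log(N/p)$ and $K$ is large, this is at most $1/2$. Hence $\mathbb E\,\mathrm{SP}(V)\ge\kappa\beta/32\ge c\sqrt{k/n_1}$. ∎

### H. Proof of Theorem 9

Put $y=b/(\gamma p)$ and $m_0=\gamma p+b/\log(2+y)$.

*Upper bound.* Every space has disparity at most one, so we may assume $k\le p/2$. Let

$$
m'=\min\Big\{p,\ \frac{b}{128\log(2+y)}\Big\}.
$$

If $m'\ge1$, Lemma 5 shows that Algorithm 1 at level $m'$ has cost at most $1+b/2\le b$. Use the best of this protocol, the blind protocol and an arbitrary fixed space. Theorem 6 gives

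$$
D\le C\sqrt{k/\max\{1,\gamma p,m'\}},
$$

and the maximum is at least $m(b)/129$.

*Lower bound.* Let $K'\ge6K$ be a large absolute constant, and put $n_1=\max\{k,\lceil K'm_0\rceil\}$. The assumption $k\ge C\log(1/\gamma)$ lets us take $k$, and hence $p$, large in terms of $K'$.

If $n_1>p$, then $m(b)\ge p/K'$ and $k\ge\sqrt{p/K'}\ge p^{0.45}$. Lemma 8(a) gives the result, since equal groups are allowed for every $\gamma$.

If $n_1\le p$, then $m(b)=m_0$ and $n_1\le K'k^2+1\le k^{9/4}$. Put $L=\lfloor1/\gamma\rfloor$ and $N=n_1L$. A transversal has share $1/L\in[\gamma,1/2]$, and

$$
\frac Np\ge\frac{n_1}{2\gamma p}\ge\frac{K'}2\Big(1+\frac{y}{\log(2+y)}\Big)\ge K\sqrt{2+y}.
$$

Thus Lemma 8(b) applies, and $n_1\log(N/p)\ge K'b/2$.

Run any protocol of cost at most $b$ on this data set. Given DC's random seed, which is independent of $S$, the possible complete strings of TP's bits form a prefix-free set and determine $V$. Therefore

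$$
I(S;V)\le H(\text{bits}\mid\text{seed})\le b\le\frac2{K'}\,n_1\log(N/p).
$$

For large $K'$, Lemma 8(b) gives

$$
\mathbb E\,\mathrm{SP}(V)\ge c\sqrt{k/n_1}\ge c\min\{1,\sqrt{k/m(b)}\}.
$$

This is an average over $S$, so it holds for some fixed $S$. ∎

### I. Proof of Theorem 10

We use two facts from [28]. Under adaptive composition, the squares of the privacy levels add. For a $\lambda$-private protocol, inputs that differ by $t$ swaps give views with relative entropy at most $t^2\lambda^2/2$ nats.

*Upper bound.* Assume $k\le p/2$, as the bound is otherwise trivial. A swap changes $\mu(y)$ by at most $2/(\gamma n)$. Each round of Algorithm 2 therefore has pure differential privacy $\lambda/\sqrt T$, and the protocol is $\lambda$-private.

An arrangement of $n$ hyperplanes in $\mathbb R^k$ has at most $(2n+1)^k$ sign vectors. Also, a distribution on a finite set $\mathcal Y$ proportional to $e^{a\mu(y)}$ has mean score at least $\max_y\mu(y)-a^{-1}\ln|\mathcal Y|$. Since $V_t=-V_t$,

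$$
\mathbb E\max_{f\in V_t}|\mu(\hat f)|\le\mathbb E\mu(y^t)+\frac{Ck\sqrt T\log n}{\lambda\gamma n}.
$$

By Hoeffding's lemma, with relative entropy in nats,

$$
\mathrm{KL}(\mu\|q^{t+1})-\mathrm{KL}(\mu\|q^t)\le-\theta\big(\mu(y^t)-q^t(y^t)\big)+\theta^2/2.
$$

Summing and using $\mathrm{KL}(\mu\|P)=\ln(1/\gamma)$ gives $\frac1T\sum_t(\mu(y^t)-q^t(y^t))\le\theta$. By (1) and the choice of $V_t$,

$$
\mathbb E\,\mathrm{SP}(V)\le C\Big(\sqrt{\frac kp}+\sqrt{\frac{\log(1/\gamma)}T}+\frac{k\sqrt T\log n}{\lambda\gamma n}\Big).
$$

Put $T_0=\lambda\gamma n\sqrt{\log(1/\gamma)}/(k\log n)$. If $T_0\ge1$, the choice $T=\lceil T_0\rceil$ gives

$$
\mathbb E\,\mathrm{SP}(V)\le C\sqrt{k/p}+C\sqrt{k\Lambda/(\lambda\gamma n)}.
$$

If $T_0<1$, this bound is trivial. The better of this protocol and the blind protocol has the stated rate.

*Lower bound.* Put $n_1=\max\{k,\lceil K'(\gamma p+\lambda\gamma n)\rceil\}$ and $L=1/\gamma$. The conditions on $k$ in Lemma 8 are checked as in Appendix H.

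If $n_1>p$, use the data of Lemma 8(a) and let $t=\lfloor\gamma n/(Kp)\rfloor$. Take $t$ copies of each point of the first group and $t(L-1)$ copies of each point of the second. Fill both groups to their required sizes with zero vectors. Every disparity is multiplied by $tKp/(\gamma n)\ge1/2$. The claim follows because $m\ge p/K'$.

If $n_1\le p$, use the data of Lemma 8(b), for which $N=n_1L\ge K'p$. Take $t=\lfloor\gamma n/n_1\rfloor$ copies of each point, and fill both groups with fixed individuals whose features are zero. Disparities again shrink by a factor of at most two.

Let $S_j$ now denote the choice in cell $j$. These choices are independent, and changing one of them takes $t$ swaps. The chain rule and the convexity of relative entropy give

$$
I(S;V)\le\sum_jI(S_j;V\mid S_{-j})\le n_1t^2\lambda^2\le n_1/K'^2.
$$

For large $K'$, Lemma 8(b) completes the proof. ∎

### J. Proof of Theorem 11

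Take $n=2Kp$ points that satisfy Lemma 8(a), together with $\|X\|\le3\sqrt n$ and $|x_i|^2\ge p/2$ for all $i$. These events hold simultaneously with probability tending to one. The vectors $u_i=x_i/|x_i|$ then satisfy $\frac1n\sum_iu_iu_i^T\preceq18I/p$.

Lemma 1 with $k=1$ and $c_i=p/(18n)$ gives, for every $a\in\mathbb R^n$,

$$
\mathbb E\exp\Big(\frac1n\sum_ia_i\hat w_i\Big)\le\prod_i\cosh\Big(\frac{a_i}{nc_i}\Big)^{c_i}\le\exp\big(9P(a^2)/p\big).\tag{11}
$$

*Part (a).* Almost surely no $\langle w,x_i\rangle$ vanishes, so $\mathrm{er}(w)=0$. Applying (11) to multiples of the vector of group signs gives $\mathbb E\,\mathrm{SP}(w)\le C/\sqrt p$.

*Part (b).* Let $k=\dim V$. By (11), the process $a\mapsto\frac1n\sum_ia_i\hat w_i$ has subgaussian increments for the metric $Cp^{-1/2}\|\cdot\|_{L^2(P)}$. Each $\hat f$ with $f\in V$ is a difference of two indicators from a class of VC dimension at most $k$. These vectors therefore have $L^2(P)$-covering numbers at most $(C/t)^{Ck}$ at scale $t\le1$. Dudley's inequality gives

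$$
\mathbb E\max_{f\in V}\frac1n\sum_i\hat f_i\hat w_i\le C\sqrt{k/p}.
$$

If $k\ge p^{0.45}$, the right side is at most $C\,\mathrm{SP}(V)$ by Lemma 8(a). Otherwise it is at most $Cp^{-1/4}$.

*Part (c).* The row space of a Gaussian matrix is uniformly distributed. Applying Lemma 3 to $\mu$ and $\mu_0$ gives the disparity bound.

Let $\Pi$ be the orthogonal projection onto $V$, and take $f=\Pi w$. The Gaussian variables $\langle w,u_i\rangle$ and $\langle f,u_i\rangle$ have correlation $|\Pi u_i|$. Hence

$$
\mathbb E_w\hat f_i\hat w_i=\frac2\pi\arcsin|\Pi u_i|\ge\frac2\pi|\Pi u_i|.
$$

For a uniformly random $k$-dimensional space, $\mathbb E|\Pi u_i|\ge c\sqrt{k/p}$. Averaging over $i$ gives the error bound. ∎
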